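\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\nH}{\bar H}
\newcommand{\nI}{\bar I}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rsep}{R_{\mathrm{sep}}}

\title{The Largest Gain from Coding Across Files in Caching with Heterogeneous Distortion Requirements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A server with $N$ independent files serves $K$ cache-equipped users over a shared link. Each user must reconstruct the file it requests within its own distortion target. A placement is called \emph{separate} if every cache holds one description of each file, computed from that file alone. In lossless coded caching with equal caches, separate placement is known to be optimal within a factor of about two. We show that in lossy caching its worst-case loss in delivery rate, over all finite-alphabet memoryless sources, distortion requirements and cache capacities, is $\Theta(\min\{N,\sqrt K\})$.

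For every such source, a layered scheme with private refinements comes within a factor of $10\min\{N,\sqrt K\}$ of the optimal rate. Conversely, we construct a source, with one distortion measure common to all users, on which a placement that couples the files gains a factor of this order. The gain holds against every separate placement, including nonlinear ones with arbitrary delivery. If the users may have different distortion measures, there are instances in which a gain of order $\sqrt K/\log K$ remains after the separate caches are enlarged by a given constant factor. Finally, for every finite-alphabet source, $N\ge K$ and fixed $\epsilon>0$, we show that a \emph{transcoding} scheme with $(1+\epsilon)$ times larger caches is within a factor of $O(\log^2K)$ of the best separate placement.
\end{abstract}

\section{Introduction}

Devices need very different things from the same video. A television needs every detail, a phone needs a coarse version, and a headset needs only one part of the scene. When such devices share a link, some of the peak-hour load can be moved to quiet hours by filling their caches in advance.

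Maddah-Ali and Niesen \cite{MN1,MN2} showed that caches filled in a \emph{placement phase}, before the demands are known, allow one coded transmission in the \emph{delivery phase} to serve many users. Their caches hold plain pieces of the files. Caching sums of pieces of different files can lower the rate further \cite{CFL}, but only by a small factor: with equal caches, uncoded placement is within a factor of $2.00884$ of optimal \cite{YMA}. A constant factor has also been reported for unequal caches and $N\ge K$ \cite{WLTL}. These results support a widely used design rule, which is to compress and cache each file on its own and to mix the files only during delivery.

Yang and G\"und\"uz \cite{YG} studied the lossy problem in which the users have different distortion targets and cache capacities. They found the optimal rate for two users and two successively refinable files. For general sources they proposed scalable coding followed by coded caching of each layer, without a bound on its distance from the optimum. Later work settled the two-user case for any number of Gaussian files \cite{Cao}, and optimized layered schemes under a total cache budget \cite{IZY} or for average distortion \cite{HTLE}. These works rely on a layered source model, so they do not tell whether the design rule is sound for general sources.

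We determine, up to absolute constants, how much the rule can cost. All sources in this paper are memoryless with finite alphabets. Our results are the following.

\begin{itemize}
\item For every source and all $N$, $K$, distortion requirements and cache capacities, scalable coding with one private refinement per user is within a factor of $\min\{N,5\lceil\sqrt K\rceil\}$ of the optimal rate.

\item We give an explicit code for a \emph{tile source}, in which each user wants a part of every frame whose position varies with the frame and the file. The code multicasts to all users without telling any of them which parts the others want.

\item We prove a converse for separate placement with arbitrary delivery. On the tile source it shows that every such code loses a factor of order $\min\{N,\sqrt K\}$. This holds in the model of \cite{YG}, where the users share one distortion measure.

\item For $N\ge K$, the same converse yields a near-optimal form of separate placement for every source. Users cache some frames at high quality and transcode them into the descriptions that other users need. With slightly larger caches, this scheme is within a factor of $O(\log^2K)$ of any separate placement.
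\end{itemize}

For general sources, the closest earlier works are those of Timo et al.\ \cite{Timo}, on lossy caching for one or two users, and Lim et al.\ \cite{LWG}, on inner and outer bounds for users who want functions of a general database. The constant gaps in \cite{LWG} concern lossless requests for independent files. We know of no earlier polynomial gap between separate and unrestricted placement on a shared link with independent files that every user may request.

Several of our ingredients are borrowed. The way our code aligns interference is the repair mechanism of the storage codes of Ye and Barg \cite{YB}. Such codes were connected to caching by Cheng et al.\ \cite{CLTW}. Virtual users come from demand-private caching \cite{EE,WC}. The new step is that a user picks a different virtual identity at each sample, without the other users knowing which. Our converses use several demands at once, as in \cite{GR,YMA}, and conditionally independent copies, as in \cite{ZY}. The tile source is related to sources with distortion side information \cite{MWZ}. Users who compute functions of their cached data appear in \cite{WSJTC}.

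Section~II gives the model and the main theorem. Section~III analyzes layered caching, Section~IV presents the code for the tile source, and Section~V treats separate placement. Section~VI concludes, and the longer proofs are in the appendices.

\section{System Model}

We write $[K]=\{1,\dots,K\}$ and take logarithms to base two. The server holds independent files $\bS_1,\dots,\bS_N$. Each consists of $n$ independent samples from one distribution on a finite alphabet, and $\bS$ denotes a generic file. User $k\in[K]$ has a finite reconstruction alphabet, a per-letter distortion measure $\delta_k$ with values in $[0,\infty)$, and a target $D_k$ that can be met when the file is known. The model of \cite{YG} has $\delta_1=\dots=\delta_K$. The cache capacities are $\bM=(M_1,\dots,M_K)$, and $m_k=M_k/N$. We write $\nH=H/n$ and $\nI=I/n$.

A code of rate $R$ operates in two phases. In the placement phase, user $k$ stores a function $Z_k$ of the library that takes at most $2^{nM_k}$ values. In the delivery phase, the demand $\bd\in[N]^K$ becomes known to everyone, and the server sends a function $X_\bd$ of the library that takes at most $2^{nR}$ values. User $k$ then reconstructs $\bS_{d_k}$ from $(\bd,X_\bd,Z_k)$.

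\begin{Definition}
A rate $R$ is \emph{achievable} if, for every $\varepsilon>0$, some code of rate $R$ gives each user $k$ an expected per-letter distortion of at most $D_k+\varepsilon$ under every demand. The infimum of the achievable rates is $R^\star(\bM)$.
\end{Definition}

\begin{Definition}
A code has \emph{separate placement} if $Z_k=(z_{k,1}(\bS_1),\dots,z_{k,N}(\bS_N))$ for some functions $z_{k,f}$. The infimum of the rates achievable with such codes is $\Rsep(\bM)$.
\end{Definition}

\begin{Remark}
The functions $z_{k,f}$, the delivery and the decoders are otherwise arbitrary. Separate placement includes uncoded placement of the output of any scalable or multiple description code, as well as any coding across the layers of one file.
\end{Remark}

\begin{Theorem}\label{th:main}
Let $\mu=\min\{N,\sqrt K\}$.
\begin{enumerate}
\item[(a)] For every source and all distortion measures, targets and cache capacities, $\Rsep(\bM)\le10\mu\,R^\star(\bM)$.
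\item[(b)] For all $N$ and $K$ with $\mu\ge8$, there are a source, one distortion measure common to all users, targets $D_1>\dots>D_K$ and cache capacities such that $\Rsep(\bM)\ge2^{-16}\mu\,R^\star(\bM)>0$.
\end{enumerate}
\end{Theorem}

Part (a) is proved in Section~III and part (b) in Section~V-C. We have not optimized the constants.

We use the following standard form of multi-stage source coding, obtained by repeated use of the covering lemma \cite{GW,EGK}. Let $S,U_1,\dots,U_g$ be finite random variables such that $U_{t-1}$ is a function of $U_t$, with $U_0$ constant. A long sequence of independent copies of $S$ can be encoded deterministically into $g$ indices, of rates arbitrarily close to $I(S;U_t|U_{t-1})$. The first $t$ indices determine a $U_t$-sequence that is jointly typical with the source sequence with probability close to one. Finitely many branches can be attached to this code. For a further variable $\hat S$, a branch at stage $t$ is an index of rate close to $I(S;\hat S|U_t)$ which, together with the first $t$ indices, determines a jointly typical $\hat S$-sequence.

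Whenever a bit string exceeds its nominal length by such an arbitrarily small rate, the server broadcasts the excess bits, for all files, during delivery. We can therefore compute with nominal lengths.

\section{Layered Caching for Arbitrary Sources}

We first extract a scalable source code from an arbitrary caching code.

\begin{Lemma}\label{le:layers}
Consider any code of rate $R$ with distortions at most $D_k+\varepsilon$. Let $g\ge1$ be an integer and let $t_1,\dots,t_K\in[g]$. There are finite random variables $U_1,\dots,U_g,\hat S_1,\dots,\hat S_K$, jointly distributed with a source letter $S$, and numbers $p_k\ge0$, such that $U_{t-1}$ is a function of $U_t$, $\E\,\delta_k(S,\hat S_k)\le D_k+\varepsilon$, and
\begin{equation}\label{eq:layers}
I(S;U_t)\le\frac{tR}{g},\qquad
I(S;\hat S_k|U_{t_k})\le\frac{g\,m_k}{t_k}+p_k,\qquad
\sum_{k=1}^Kp_k\le\Big(\frac KN+g\Big)R .
\end{equation}
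Moreover, $p_k=0$ if $t_k=g$.
\end{Lemma}
\begin{proof}
See Appendix~A.
\end{proof}

These variables define $g$ common layers for each file, and one private refinement for each user $k$, attached after layer $t_k$. We call any scheme that caches plain pieces of these bit strings \emph{layered}. Its placement is separate.

\begin{Theorem}\label{th:upper}
For every source and all distortion requirements and cache capacities, layered schemes achieve every rate above $\min\{N,5\lceil\sqrt K\rceil\}\,R^\star(\bM)$.
\end{Theorem}
\begin{proof}
Fix $R>R^\star(\bM)$ and $\varepsilon>0$, and let $g=\lceil\sqrt K\rceil$. First take $t_k=g$ for all $k$. By \eqref{eq:layers}, each user can cache its refinement of every file. Sending all layers of all files then costs at most $NR$.

It remains to obtain the rate $5gR$ when $N\ge g$. Take
\[
t_k=\min\big\{g,\ \max\{1,\lfloor g^2m_k/R\rfloor\}\big\}.
\]
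Layer $t$ is shared by the users with $t_k\ge t$ and $m_k\ge R/g^2$. If there are $K'$ of them, we split this layer of every file into pieces indexed by their subsets $\mathcal T$, as in \cite{MN2}. Piece $\mathcal T$ has relative size $q^{|\mathcal T|}(1-q)^{K'-|\mathcal T|}$, where $q=1/g$, and is cached by the users in $\mathcal T$. For each nonempty subset $\mathcal A$, the server sends the XOR over $k\in\mathcal A$ of piece $\mathcal A\setminus\{k\}$ of file $d_k$. This delivers the layer at a cost of at most $(1-q)/q=g-1$ times its rate. All layers together therefore cost at most $(g-1)R$. A participating user stores at most $t_kR/g^2\le m_k$ per file.

Everything else is sent by unicast. We consider three cases.

\emph{Case i} ($m_k<R/g^2$): The user receives layer $1$ and its refinement. The rate is at most $R/g+gm_k+p_k\le2R/g+p_k$.

\emph{Case ii} ($R/g^2\le m_k<R/g$): The user receives its refinement. Since $m_k<(t_k+1)R/g^2$, the rate is at most $2R/g+p_k$.

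\emph{Case iii} ($m_k\ge R/g$): Here $t_k=g$, so the refinement has rate at most $m_k$. The user has at least $m_k-R/g$ per file left to cache it, and the remainder has rate at most $R/g$.

Since $K\le g^2$ and $N\ge g$, the total is at most $(g-1)R+2KR/g+(K/N+g)R\le5gR$.
\end{proof}

Theorem~\ref{th:main}(a) follows, because $\lceil\sqrt K\rceil\le2\sqrt K$.

\section{Coding Across Files}

\subsection{The Tile Source}

Let $L$ be a power of two, and let $\ell\ge1$ and $b_1,\dots,b_K\ge0$ be integers. A letter of the tile source is $S=(V,Y_1,\dots,Y_K)$, where
\begin{itemize}
\item the \emph{frame} $V=(V[1],\dots,V[L])$ consists of $L$ tiles of $\ell$ bits each;
\item $Y_k=(J_k,P_k)$ consists of a \emph{position} $J_k\in[L]$ and $b_k$ further bits $P_k$.
\end{itemize}
All components are independent and uniform. Thus $Y_k$ has $\beta_k=\log L+b_k$ bits. At every sample of its requested file, user $k$ wants
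\begin{equation}
F_k(S)=(Y_k,\,V[J_k]).
\end{equation}
For example, $J_k$ may be the location of an object that user $k$ follows. The bits $P_k$ are needed only in Section~V-C. Bold letters $\bV,\bY_k,\bF_k$ denote the corresponding length-$n$ sequences of a file.

Take $\ell=1$, and suppose that each user can store its own $Y_k$ and half a bit more per sample of each file. Coded multicast of whole frames then has a rate of order $L^2$ when $N$ and $K$ are large. Coded multicast of only the wanted tiles would have a rate of order $L$. To cancel interference, however, a user would need the positions of the other users, and broadcasting them costs at least $K$. The code below avoids both costs.

\subsection{The Caching and Delivery Scheme}

The server serves a large set of virtual users, each of which wants a fixed tile of each file. Every sample is given a colour for each virtual user, and tiles of the same colour are added.

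\begin{Example}
Consider two colours and two virtual users $u$ and $v$, who want the tiles $y_{i,u}$ and $y_{i,v}$ at sample $i$. Let their colours be $(1,1)$ at sample $i$ and $(2,1)$ at sample $i'$. The server sends the pairs $(y_{i,u}\oplus y_{i,v},\,0)$ and $(y_{i',v},\,y_{i',u})$. Their sum is
\[
\big(y_{i,u}\oplus(y_{i,v}\oplus y_{i',v}),\ y_{i',u}\big).
\]
The interference $y_{i,v}\oplus y_{i',v}$ is one tile of the sum of two frames. A real user who has cached this sum can act as $u$ on these two samples, whatever it does on the others.
\end{Example}

\begin{Theorem}\label{th:code}
For the tile source and all $N,K,Q\ge1$, there is a sequence of codes with
\[
M_k=N\big(\beta_k+L\ell/Q\big),\qquad R=Q\ell,
\]
such that, under every demand, the expected fraction of samples at which user $k$ fails to recover $F_k$ tends to zero.
\end{Theorem}
\begin{proof}
Let $V_{f,i}$ be frame $i$ of file $f$. A \emph{type} is a map $\tau:[N]\to[L]$, and the set of virtual users is $\mathcal U=[K]\times[L]^N$. We fix a colouring $h_i:\mathcal U\to[Q]$ for each $i\in[n]$. We take $n$ to be a multiple of $Q^{|\mathcal U|}$ and use every colouring equally often.

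\emph{Placement.} User $k$ stores $\bY_k$ for every file. For this user, the type of sample $i$ is the map $\tau$ that sends $f$ to the value of $J_k$ at sample $i$ of file $f$. The \emph{class} of the sample consists of $\tau$ and the restriction of $h_i$ to $\mathcal U\setminus\{(k,\tau)\}$. Its \emph{colour} is $h_i(k,\tau)$.

Within each class, the user forms groups containing one sample of each colour. It groups the first samples of the $Q$ colours, then the second ones, and so on, until some colour runs out. The user can recompute the groups from its cache. For each group $G$ and each file $f$, it stores the frame sum
\[
V_{f,G}=\bigoplus_{i\in G}V_{f,i}.
\]
There are at most $n/Q$ groups, so the cache constraint holds.

A class and a colour determine the type and the entire colouring. The number of samples with a given class and colour is thus binomial, with $nQ^{-|\mathcal U|}$ trials and success probability $L^{-N}$. The number of classes does not depend on $n$. By the law of large numbers, the expected fraction of ungrouped samples tends to zero.

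\emph{Delivery.} For each $i\in[n]$ and $w\in[Q]$, the server sends the $\ell$ bits
\begin{equation}
X_{i,w}=\bigoplus_{(j,\tau')\,:\,h_i(j,\tau')=w}V_{d_j,i}[\tau'(d_j)].
\end{equation}

\emph{Decoding.} Let $G=\{i_1,\dots,i_Q\}$ be a group of user $k$ with type $\tau$, where $i_w$ has colour $w$. Outside $(k,\tau)$, the colourings of these samples agree with a single map $h$. Hence
\begin{equation}
\bigoplus_{i\in G}X_{i,w}
=V_{d_k,i_w}[\tau(d_k)]\ \oplus
\bigoplus_{(j,\tau')\ne(k,\tau)\,:\,h(j,\tau')=w}V_{d_j,G}[\tau'(d_j)].
\end{equation}
User $k$ computes the last sum from its cache. The remaining term is the tile it wants at sample $i_w$.
\end{proof}

\begin{Remark}
Each cached sum involves frames of only one file. The placement is not separate because the choice of frames depends on the user's positions in \emph{all} files. The delivery does not use the positions at all. The blocklength is doubly exponential in $N$.
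\end{Remark}

\section{Caching with Separate Placement}

\subsection{A General Converse}

We call a code with separate placement \emph{symmetric} if user $k$ applies the same function $z_k$ to every file. Then $\nH(z_k(\bS))\le m_k$, because the files are independent.

Symmetry costs nothing. Given a separate code of blocklength $n$, split files of length $Nn$ into $N$ segments, and index files and segments modulo $N$. Run $N$ copies of the code. In copy $u$, segment $f$ of file $f-u$ plays the role of file $f$, and user $k$ requests $d_k+u$. Segment $f$ of every file is then cached through $z_{k,f}$. The rate and cache capacities are unchanged, and the largest distortion of each user over the demands does not increase.

For $C\subseteq[K]$ we write $z_C=(z_k)_{k\in C}$. A function of a file that is written without an argument is applied to the file under discussion. The next lemma turns any symmetric code into a family of successive descriptions of single files.

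\begin{Lemma}\label{le:hybrid}
Consider a symmetric code of rate $R$ and a demand $\bd$. Let $T\ge2$, let $O_1,\dots,O_T$ be functions of a file, and let $c_{t,k}\ge0$ for $t\in[T]$ and $k\in[K]$. There are sets $C_t\subseteq[K]$ and finite random variables $E_{f,1},\dots,E_{f,T}$ for $f\in[N]$ and $W_{k,1},\dots,W_{k,T+1}$ for $k\in[K]$ with the following properties. With $U_t=(O_t,z_{C_t})$, for all $t\in[T]$ and $k\in[K]$:
\begin{enumerate}
\item[(i)] $\sum_{j\in C_t}c_{t,j}\le2R$;
\item[(ii)] $\sum_{f=1}^N\nI(\bS_f;E_{f,t}\,|\,U_t(\bS_f))\le TR$;
\item[(iii)] $W_{k,t}$ is a function of $E_{d_k,t}$, and also a function of $W_{k,t+1}$;
\item[(iv)] $\nI(\bS_{d_k};W_{k,t+1}\,|\,W_{k,t})\le\min\{c_{t,k},R\}$;
\item[(v)] $W_{k,T+1}$ and $z_k(\bS_{d_k})$ together determine $(X_\bd,Z_k)$.
\end{enumerate}
\end{Lemma}
\begin{proof}
See Appendix~B.
\end{proof}

By (iv), user $k$ learns its file in small steps. By (ii) and (iii), what a typical user knows at step $t$ tells it little beyond a single description $U_t$ that is common to all users.

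\subsection{Lower Bound for the Tile Source}

A description that says little about the position can help to find the wanted tile only if it describes many tiles.

\begin{Lemma}\label{le:copy}
Let $L\ge8$, and let $W$ be a finite random variable jointly distributed with one file of the tile source. Then, for every $k$,
\begin{equation}
\nI(\bV;W)\ \ge\ \frac L8\Big(\frac{7\ell}8-2\ell\,\nI(\bY_k;W|\bV)-\big(\nH(\bF_k|W)-\beta_k\big)\Big).
\end{equation}
\end{Lemma}

\begin{Theorem}\label{th:lower}
Let $L\ge8$, $N\ge L$ and $K\ge L^2\ell^2$. Suppose that a symmetric code of rate $R$ for the tile source satisfies, for all $k$ and $\bd$,
\begin{equation}\label{eq:hyp}
\nH(z_k)\le\beta_k+\frac\ell2,\qquad
\nH\big(\bF_k(\bS_{d_k})\,\big|\,X_\bd,Z_k\big)\le\frac1{16}.
\end{equation}
Then $R\ge2^{-14}L^2\ell$, whatever the values of $b_1,\dots,b_K$.
\end{Theorem}

Both statements are proved in Appendix~C. With the same caches, Theorem~\ref{th:code} with $Q=2L$ gives the rate $2L\ell$. The gap persists when the separate code is given more memory.

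\begin{Corollary}\label{co:robust}
Let $\gamma\ge1$ be an integer, $L\ge8$, $\ell=4\gamma\log L$, $K=L^2\ell^2$ and $N\ge L$. Take the tile source with all $b_k=0$. Let $\delta_k$ be the Hamming distortion on $F_k(S)$, and let $D_k=0$ and $M_k=2N\log L$. Then
\[
\Rsep(\gamma\bM)\ \ge\ \frac{2^{-17}\sqrt K}{\gamma^2\log K}\,R^\star(\bM).
\]
\end{Corollary}
\begin{proof}
Theorem~\ref{th:code} with $Q=4\gamma L$ gives $R^\star(\bM)\le4\gamma L\ell$. We have $\gamma m_k=\ell/2$, so by Fano's inequality \eqref{eq:hyp} holds for every symmetric code with caches $\gamma\bM$ and small enough distortion. Thus $\Rsep(\gamma\bM)\ge2^{-14}L^2\ell$. Finally, $L=\sqrt K/\ell\ge\sqrt K/(2\gamma\log K)$.
\end{proof}

\subsection{A Common Distortion Measure}

We now prove Theorem~\ref{th:main}(b). We use a case of the Donsker--Varadhan inequality. Let $\mathcal E$ be an event determined by a pair $(A,B)$, and let $P_0(\mathcal E)$ be its probability under the product of the marginals. For $\lambda>0$,
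\begin{equation}\label{eq:dv}
\lambda\Pr(\mathcal E)\le I(A;B)+\log\big(1+(2^\lambda-1)P_0(\mathcal E)\big).
\end{equation}

Let $L$ be the largest power of two not exceeding $\mu$, and let $\ell=1$. Then $F_k(S)$ is uniform on $a_k=\beta_k+1$ bits. Choose $b_1<b_2<\dots<b_K$ one after another, each so large that the numbers
\[
e_k=\frac{(K+1)(a_k+L^2+1)}{a_{k+1}}\quad(k<K),\qquad e_K=0,
\]
satisfy $e_k<1/2$ and $H_2(e_k)+e_ka_k<1/16$. Here $H_2$ is the binary entropy function.

A reconstruction letter is a pair $(j,\phi)$, where $j\in[K]$ and $\phi$ is a possible value of $F_j$. All users have the distortion measure
\begin{equation}
\delta\big(s,(j,\phi)\big)=
\begin{cases}K-j,&\text{if }\phi=F_j(s),\\ K,&\text{otherwise.}\end{cases}
\end{equation}
Set $D_k=K-k$ and $M_k=N(\beta_k+1/2)$. Theorem~\ref{th:code} with $Q=2L$ gives $R^\star(\bM)\le2L$.

Suppose that some $R<2^{-14}L^2$ is achievable with separate placement, and take a symmetric code of rate $R$ with distortions at most $D_k+\varepsilon$. Fix $k$ and $\bd$. Let $S$ be a uniformly chosen sample of $\bS_{d_k}$, and let $\hat S$ be its reconstruction by user $k$. Then
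\[
I(S;\hat S)\le\nI(\bS_{d_k};X_\bd,Z_k)\le\nH(z_k)+R\le a_k+L^2 .
\]
Let $\alpha=\Pr(\delta(S,\hat S)<D_k)$, which is zero for $k=K$. For $k<K$, this event requires a correct guess of $F_j(S)$ for some $j>k$. Its probability under independence is thus at most $2^{-a_{k+1}}$, and \eqref{eq:dv} with $\lambda=a_{k+1}$ gives $\alpha\le e_k/(K+1)$.

The distortion is an integer between $0$ and $K$ with mean at most $D_k+\varepsilon$, so $\Pr(\delta(S,\hat S)>D_k)\le K\alpha+\varepsilon$. It equals $D_k$ only when $\hat S=(k,F_k(S))$. Hence user $k$ recovers $F_k(S)$ with error probability at most $e_k+\varepsilon$. For small $\varepsilon$, Fano's inequality gives \eqref{eq:hyp}, which contradicts Theorem~\ref{th:lower}. Therefore
\[
\Rsep(\bM)\ge2^{-14}L^2\ge2^{-15}L\,R^\star(\bM)\ge2^{-16}\mu\,R^\star(\bM).
\]
Part (a) now shows that $R^\star(\bM)>0$. This completes the proof of Theorem~\ref{th:main}.

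\subsection{General Sources: Transcoding}

Lemma~\ref{le:hybrid} also suggests a scheme for arbitrary sources. Fix a blocklength $n$ and functions $U_2,\dots,U_T$ of a block $\bS$. For each user $k$, fix finite random variables $W_{k,1},\dots,W_{k,T}$ and a reconstruction $\hat\bS_k$, jointly distributed with $\bS$, such that $W_{k,t-1}$ is a function of $W_{k,t}$. For $t\ge2$ let $\rho_{k,t}=\nI(\bS;W_{k,t}|W_{k,t-1})$. Choose fractions $q_{k,t}\in[0,1]$ that are positive whenever $\rho_{k,t}>0$.

In the \emph{transcoding scheme}, a file consists of many blocks. User $k$ caches $U_t$ for a fraction $q_{k,t}$ of the blocks of each file, together with a private refinement from $W_{k,T}$ to $\hat\bS_k$. A broadcast correction lets it convert its cached $U_t$ into the $t$th description of any other user. These descriptions are then multicast with XORs. Appendix~D gives the details. It shows that, with $0/0=0$, the scheme approaches the distortions of the $\hat\bS_k$ with
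\begin{align}
\frac{M'_k}{N}&=\sum_{t=2}^Tq_{k,t}\nH(U_t)+\nI(\bS;\hat\bS_k|W_{k,T}),\label{eq:tcM}\\
R'&=\sum_{k=1}^K\Big(\nI(\bS;W_{k,1})+\sum_{t=2}^T\nI(\bS;W_{k,t}|U_t)\Big)
+\sum_{t=2}^T\max_k\frac{\rho_{k,t}}{q_{k,t}}.\label{eq:tcR}
\end{align}

\begin{Theorem}\label{th:tc}
Let $N\ge K$, $0<\epsilon\le1$ and $T=\lceil\log(K/\epsilon)\rceil+2$. For every source and all distortion requirements, transcoding schemes with cache capacities $(1+\epsilon)\bM$ achieve every rate above $(9T^2/\epsilon)\Rsep(\bM)$.
\end{Theorem}
\begin{proof}
Take a symmetric code of rate $R>\Rsep(\bM)$ with distortions arbitrarily close to the targets. Let $s_t=\epsilon2^{T-t-1}$, so that $s_1\ge K$ and $s_T=\epsilon/2$. Apply Lemma~\ref{le:hybrid} with $d_k=k$, constant $O_t$ and $c_{t,k}=s_tm_k$. Let $\hat\bS_k$ be the output of user $k$. The lemma gives
\begin{align*}
\nH(U_t)&\le\frac{2R}{s_t},&
\sum_k\nI(\bS;W_{k,t}|U_t)&\le TR,\\
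\rho_{k,t}&\le\min\{2s_tm_k,R\},&
\nI(\bS;\hat\bS_k|W_{k,T})&\le s_Tm_k+m_k .
\end{align*}
Choose $q_{k,t}=\min\{1,\epsilon s_tm_k/(4TR)\}$. Each term of the sum in \eqref{eq:tcM} is then at most $\epsilon m_k/(2T)$, so $M'_k\le(1+\epsilon)M_k$. Also $\rho_{k,t}/q_{k,t}\le8TR/\epsilon$. Using $\nI(\bS;W_{k,1})\le\nH(U_1)+\nI(\bS;W_{k,1}|U_1)$ and $K\nH(U_1)\le2R$, we obtain
\[
R'\le2R+T^2R+8T(T-1)R/\epsilon\le9T^2R/\epsilon .\qedhere
\]
\end{proof}

\begin{Remark}
Theorem~\ref{th:tc} reduces the design of separate placement and its delivery to a source coding problem for one file. It is not a single-letter characterization, since the variables in \eqref{eq:tcM} and \eqref{eq:tcR} are defined on blocks. Transcoding has separate placement, so by Corollary~\ref{co:robust} the theorem becomes false if $\Rsep$ is replaced by $R^\star$.
\end{Remark}

\section{Conclusions}

Over all finite-alphabet memoryless sources, the largest gain from coupling the files in the placement phase is of order $\min\{N,\sqrt K\}$. Layered caching with private refinements never loses more than this, and no separate placement has a better worst case in order. The near-optimality of file-by-file placement in lossless caching therefore does not extend to heterogeneous distortion requirements.

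This is a worst-case result. The extremal source depends on $N$ and $K$, and we claim no such gain for Gaussian or other successively refinable sources. We leave open whether a large gain is possible at moderate blocklengths, and how to approximate $R^\star$ within a constant factor for a given general source.

\appendices

\section{Proof of Lemma~\ref{le:layers}}

File indices are added modulo $N$. Let $K_t$ be the number of users with $t_k=t$. Give these users offsets $o_k\in[N]$, using each value at most $\lceil K_t/N\rceil$ times. For $a\in[N]$, let $X_a$ be the message for the demand $(a+o_1,\dots,a+o_K)$. Let $\sigma=(\sigma_1,\dots,\sigma_N)$ be uniform on $[g]^N$ and independent of the library, and put
\[
\Gamma_t=\big(\sigma,\,(X_a)_{a:\sigma_a\le t}\big).
\]

Choose a file $f$ and a sample index $i$ uniformly and independently of everything else. Let $S$ be sample $i$ of file $f$. Let $U_t$ consist of $f$, $i$, $\Gamma_t$, the earlier files $\bS_{<f}$, and the first $i-1$ samples of file $f$. Let $\hat S_k$ be sample $i$ of the output of user $k$ when $X_{f-o_k}$ is sent. Under that demand user $k$ requests file $f$, so the distortion bound holds. Clearly $U_t$ determines $U_{t-1}$.

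On average, $\Gamma_t$ contains $Nt/g$ messages. By the chain rule,
\[
I(S;U_t)=\frac1N\nI(\bS_1,\dots,\bS_N;\Gamma_t)\le\frac{tR}g .
\]

Fix $k$ and write $t=t_k$. The output of user $k$ is a function of the message and $Z_k$. The chain rule therefore gives
\begin{equation}\label{eq:split}
I(S;\hat S_k|U_t)\le p(t,o_k)+\frac1N\sum_{f=1}^N\nI(\bS_f;Z_k\,|\,X_{f-o_k},\Gamma_t,\bS_{<f}),
\end{equation}
where
\[
p(t,o)=\frac1N\sum_{f=1}^N\nI(\bS_f;X_{f-o}\,|\,\Gamma_t,\bS_{<f}).
\]
The event $\sigma_{f-o_k}\le t$ has probability $t/g$ and is independent of the other entries of $\sigma$. On this event, $\Gamma_t$ contains $X_{f-o_k}$. Discarding the complementary event in the $f$th term, we get
\[
M_k\ge\sum_f\nI(\bS_f;Z_k\,|\,\Gamma_t,\bS_{<f})
\ge\frac tg\sum_f\nI(\bS_f;Z_k\,|\,X_{f-o_k},\Gamma_t,\bS_{<f}).
\]
So the last term of \eqref{eq:split} is at most $gm_k/t$.

Put $p_k=p(t_k,o_k)$. It vanishes if $t_k=g$, because $\Gamma_g$ contains every $X_a$. For each $t$,
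\[
\sum_{o=1}^Np(t,o)=\frac1N\sum_{a=1}^N\nI(\bS_1,\dots,\bS_N;X_a\,|\,\Gamma_t)\le R .
\]
Hence $\sum_kp_k\le\sum_t\lceil K_t/N\rceil R\le(K/N+g)R$. \hfill$\square$

\section{Proof of Lemma~\ref{le:hybrid}}

Write $X=X_\bd$. For $A\subseteq[N]$ and a function $U$ of a file, write $\bS_A=(\bS_f)_{f\in A}$ and $U(\bS_A)=(U(\bS_f))_{f\in A}$. Define
\[
\varphi_{t,C}(A)=\nH\big(X\,\big|\,O_t(\bS_A),\,z_C(\bS_A),\,\bS_{A^c}\big)\in[0,R].
\]
Let $p$ be uniform on $[0,1/T]$. Given $p$, let $A$ contain each file independently with probability $p$. Choose $C_t$ to minimize
\[
2\,\E\,\varphi_{t,C}(A)+\sum_{j\in C}c_{t,j}
\]
over $C\subseteq[K]$. Comparison with $C=\emptyset$ proves (i). Comparison with $C=C_t\cup\{k\}$ gives
\begin{equation}\label{eq:stable}
\E\,\psi_{t,k}(A)\le\frac{c_{t,k}}2,\qquad\text{where}\quad
\psi_{t,k}(A)=\nI\big(X;z_k(\bS_A)\,\big|\,U_t(\bS_A),\bS_{A^c}\big).
\end{equation}
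This also holds for $k\in C_t$, since then $\psi_{t,k}=0$.

\emph{The variables.} Fix a file $f$. Draw $p$ as above, independently of the library. Give each file other than $f$ an independent label, which takes each value in $[T]$ with probability $p$ and the value $0$ otherwise. Let $\Lambda$ be the vector of labels and $A_t$ the set of files with label $t$. Given $p$, the set $A_t$ has the law of $A$ conditioned on $f\notin A$, for every $t\in[T]$. Define
\[
E_{f,t}=\big(\Lambda,\ X,\ U_t(\bS_{A_t}),\ \bS_{[N]\setminus(A_t\cup\{f\})}\big),
\]
and, for each user $k$ with $d_k=f$,
\[
W_{k,t}=\big(\Lambda,\ X,\ \bS_{A_0},\ (U_u(\bS_{A_u}))_{1\le u\le T},\ (z_k(\bS_{A_u}))_{1\le u<t}\big).
\]
Apart from $X$, the variable $W_{k,t}$ depends on the files in $A_t$ only through $U_t$, and does not depend on file $f$. It is therefore a function of $E_{f,t}$, and (iii) follows. The variable $W_{k,T+1}$ determines $X$ and the value of $z_k$ on every file other than $f$. Since the placement is separate, this gives (v).

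\emph{Proof of (iv).} Fix the labels and write $B=A_t$. Then $W_{k,t}$ consists of $X$, $U_t(\bS_B)$ and a function of $\bS_{B^c}$, and $W_{k,t+1}$ adds $z_k(\bS_B)$. Since $f\in B^c$,
\[
\nI\big(\bS_f;z_k(\bS_B)\,\big|\,W_{k,t}\big)
\le\nI\big(X,\bS_{B^c};z_k(\bS_B)\,\big|\,U_t(\bS_B)\big)=\psi_{t,k}(B).
\]
The equality holds because $\bS_B$ and $\bS_{B^c}$ are independent. Now average over the labels. We have $0\le\psi_{t,k}\le R$ and $\Pr(f\notin A\,|\,p)\ge1/2$. Hence $\E\,\psi_{t,k}(A_t)\le\min\{2\,\E\,\psi_{t,k}(A),R\}$, and (iv) follows from \eqref{eq:stable}.

\emph{Proof of (ii).} Write $\varphi=\varphi_{t,C_t}$. For fixed labels, the independence of the files gives
\begin{align*}
\nI\big(\bS_f;E_{f,t}\,\big|\,U_t(\bS_f)\big)
&=\nI\big(\bS_f;X\,\big|\,U_t(\bS_{A_t\cup\{f\}}),\bS_{[N]\setminus(A_t\cup\{f\})}\big)\\
&=\varphi(A_t\cup\{f\})-\varphi(A_t).
\end{align*}
Let $\Phi(p)=\E[\varphi(A)\,|\,p]$. Differentiating this polynomial gives the Margulis--Russo formula
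\[
\Phi'(p)=\sum_{f=1}^N\E\big[\varphi(A\cup\{f\})-\varphi(A\setminus\{f\})\,\big|\,p\big].
\]
Given $p$, the set $A\setminus\{f\}$ has the law of $A_t$. The sum in (ii) thus equals
\[
T\int_0^{1/T}\Phi'(p)\,dp=T\big(\Phi(1/T)-\Phi(0)\big)\le TR .
\]
\hfill$\square$

\section{Proofs of Lemma~\ref{le:copy} and Theorem~\ref{th:lower}}

\begin{proof}[Proof of Lemma~\ref{le:copy}]
We drop the index $k$, and put $y=\nI(\bY;W|\bV)$ and $s=L/8$. Given $(\bV,W)$, draw $s$ independent copies $\bY^{(1)},\dots,\bY^{(s)}$ from the conditional law of $\bY$. Let $\bF^{(j)}$ be obtained from $(\bV,\bY^{(j)})$ as $\bF$ is from $(\bV,\bY)$, and let $\bF^*=(\bF^{(1)},\dots,\bF^{(s)})$. Then
\begin{align}
s\,\nH(\bF|W)&\ge\nH(\bF^*|W)=\nH(\bF^*|\bV,W)+\nI(\bV;\bF^*|W)\nonumber\\
&\ge s(\beta-y)+L\ell-\nI(\bV;W)-\nH(\bV|\bF^*).\label{eq:copies}
\end{align}
Let $J_i^{(j)}$ be the position at sample $i$ in copy $j$. Let $\Delta$ be the expected number of distinct values among $J_i^{(1)},\dots,J_i^{(s)}$, averaged over $i$. Each distinct value reveals one tile, so
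\begin{equation}\label{eq:revealed}
\nH(\bV|\bF^*)\le(L-\Delta)\ell .
\end{equation}

Let $y_i=I(J_i;\bV,W)$. The positions are independent of each other and of $\bV$, so the average of the $y_i$ is at most $y$. The variable $J_i^{(j)}$ is uniform on $[L]$. By data processing, its mutual information with $(J_i^{(1)},\dots,J_i^{(j-1)})$ is at most $y_i$. By \eqref{eq:dv} with $\lambda=1$, it repeats one of these values with probability at most
\[
y_i+\log\Big(1+\frac{j-1}L\Big)\le y_i+\frac{2(j-1)}L .
\]
Summing over $j$ and averaging over $i$ gives $\Delta\ge s(1-y-s/L)=s(7/8-y)$. With \eqref{eq:copies} and \eqref{eq:revealed}, we obtain
\[
\nI(\bV;W)\ge s\Big(\frac{7\ell}8-(\ell+1)y-\big(\nH(\bF|W)-\beta\big)\Big).
\]
The lemma follows since $\ell+1\le2\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Suppose that $R<2^{-14}L^2\ell$. Then $R\ell<2^{-14}K$. Put $\theta=\ell/2+1/16\le9\ell/16$.

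\emph{Step 1: bounds on the caches.} Let $C\subseteq[K]$ and $\bY_C=(\bY_k)_{k\in C}$. Consider the demand in which all users request file $1$. The cached descriptions of the other files are independent of file $1$ and of its descriptions. So \eqref{eq:hyp} gives $\nH(\bY_C|z_C)\le R+|C|/16$. Therefore
\[
\nH(z_C\,|\,\bV,\bY_{C^c})\ge\nI(\bY_C;z_C\,|\,\bV,\bY_{C^c})\ge\sum_{k\in C}\beta_k-R-\frac{|C|}{16},
\]
and hence
\begin{equation}\label{eq:spare}
\sum_{k\in C}\nH(z_k)-\nH(z_C\,|\,\bV,\bY_{C^c})\le|C|\theta+R .
\end{equation}
In particular,
\begin{equation}\label{eq:others}
\nI(\bY_{C^c};z_C\,|\,\bV)\le|C|\theta+R .
\end{equation}
Define $\nu_k=\nI(z_k;\bV,z_1,\dots,z_{k-1})$. The chain rule, and \eqref{eq:spare} with $C=[K]$, give
\begin{equation}\label{eq:nu}
\nI(\bV;z_C)\le\sum_{k\in C}\nu_k\quad\text{for all }C,\qquad
\sum_{k=1}^K\nu_k\le K\theta+R\le K\ell .
\end{equation}

\emph{Step 2: the descriptions.} Take a demand in which each file is requested at most $\lceil K/N\rceil$ times. Apply Lemma~\ref{le:hybrid} with $T=2$, constant $O_1$, $O_2=\bV$, $c_{1,k}=L\nu_k/80$ and $c_{2,k}=1/16$. By (i) and \eqref{eq:nu},
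\begin{equation}\label{eq:sets}
\nI(\bV;U_1)\le\frac{160R}L,\qquad|C_2|\le32R .
\end{equation}
For each user $k$, with all source variables taken from file $d_k$, put
\[
x_k=\nI(\bV;W_{k,2}),\qquad y_k=\nI(\bY_k;W_{k,2}\,|\,\bV).
\]
By (iii) and (iv),
\[
x_k\le\nI(\bV;W_{k,1})+c_{1,k}
\le\nI(\bV;U_1)+\nI(\bS_{d_k};E_{d_k,1}\,|\,U_1)+\frac{L\nu_k}{80}.
\]
We average over $k$ and use (ii), \eqref{eq:nu}, \eqref{eq:sets} and $\lceil K/N\rceil/K\le1/N+1/K\le2/L$. This gives
\begin{equation}\label{eq:xup}
\frac1K\sum_{k=1}^Kx_k\le\frac{164R}L+\frac{L\ell}{80}.
\end{equation}

Let $G_f=\{k\notin C_2:d_k=f\}$. The $\bY_k$ of one file are independent given $\bV$, and $U_2=(\bV,z_{C_2})$. By (iii),
\[
\sum_{k\in G_f}y_k\le\nI(\bY_{G_f};E_{f,2}\,|\,\bV)
\le\nI(\bY_{G_f};z_{C_2}\,|\,\bV)+\nI(\bS_f;E_{f,2}\,|\,U_2).
\]
Since the code is symmetric, the first term on the right can be evaluated on one generic file for all $f$. The sets $G_f$ partition $C_2^c$, so by the same independence these terms sum to at most $\nI(\bY_{C_2^c};z_{C_2}|\bV)$. By \eqref{eq:others}, \eqref{eq:sets} and (ii),
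\begin{equation}\label{eq:yup}
\sum_{k\notin C_2}y_k\le32R\theta+R+2R\le21R\ell .
\end{equation}

Finally, (iv), (v) and \eqref{eq:hyp} give
\begin{align*}
\nH(\bF_k|W_{k,2})
&\le\nI(\bS_{d_k};W_{k,3}|W_{k,2})+\nH(z_k)+\nH(\bF_k|X_\bd,Z_k)\\
&\le\frac1{16}+\beta_k+\frac\ell2+\frac1{16}\le\beta_k+\frac{5\ell}8 .
\end{align*}

\emph{Step 3: the contradiction.} Lemma~\ref{le:copy} now yields $x_k\ge(L\ell/8)(1/4-2y_k)$. We sum over $k\notin C_2$ and use \eqref{eq:sets}, \eqref{eq:yup} and $R\ell<2^{-14}K$:
\[
\sum_{k=1}^Kx_k\ge\frac{L\ell}8\Big(\frac K4-8R-42R\ell\Big)\ge\frac{KL\ell}{40}.
\]
Together with \eqref{eq:xup}, this gives $R\ge L^2\ell/13120>2^{-14}L^2\ell$, a contradiction.
\end{proof}

\section{Proof of \eqref{eq:tcM} and \eqref{eq:tcR}}

We treat a block $\bS$ as one source letter, and measure rates per original sample. For $\mathcal T\subseteq[K]$ let
\[
\pi_t(\mathcal T)=\prod_{k\in\mathcal T}q_{k,t}\prod_{k\notin\mathcal T}(1-q_{k,t}).
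\]
Divide the blocks of every file into \emph{cells} indexed by tuples $(\mathcal T_2,\dots,\mathcal T_T)$ of user sets. The relative size of a cell is $\prod_t\pi_t(\mathcal T_t)$, up to rounding.

For each user $k$, take the multi-stage source code of Section~II for $W_{k,1},\dots,W_{k,T}$, with a branch for $\hat\bS_k$ at stage $T$. Call the indices $B_{k,1},\dots,B_{k,T}$, and let the code act on $v$ blocks. The first $t$ indices have total rate close to $\nI(\bS;W_{k,t})$. They determine a $W_{k,t}$-sequence that is, with high probability, jointly typical with the memoryless sequence $U_t^v$. Evaluating mutual information at a uniformly chosen block, and using its continuity, we find that $I(U_t^v;B_{k,1},\dots,B_{k,t})/(nv)$ is at least $\nI(U_t;W_{k,t})$, up to an arbitrarily small term. Since $U_t$ is a function of $\bS$, it follows that, up to such a term,
\[
\frac1{nv}H(B_{k,1},\dots,B_{k,t}\,|\,U_t^v)
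\le\nI(\bS;W_{k,t})-\nI(U_t;W_{k,t})=\nI(\bS;W_{k,t}|U_t).
\]
We use this code many times within each cell. By the Slepian--Wolf theorem \cite{EGK}, a \emph{correction} of rate close to $\nI(\bS;W_{k,t}|U_t)$ then lets anyone who knows $U_t$ on the cell recover the indices $B_{k,t}$ of that cell, with vanishing error probability.

\emph{Placement.} For every file, user $k$ stores its branch indices. For each $t\ge2$, it also stores $U_t$, compressed to rate $\nH(U_t)$, on the cells with $k\in\mathcal T_t$. These cells form a fraction $q_{k,t}$ of the file, which gives \eqref{eq:tcM}.

\emph{Delivery.} For each $k$, the server sends the indices $B_{k,1}$ of file $d_k$, and the corrections for $B_{k,2},\dots,B_{k,T}$ on all cells of that file. This is the first sum in \eqref{eq:tcR}. Afterwards, on each cell, every user in $\mathcal T_t$ knows the indices $B_{k,t}$ of file $d_k$ for all $k$.

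For each $t\ge2$ and each nonempty $\mathcal A\subseteq[K]$, the server then sends a zero-padded XOR with one term for each $k\in\mathcal A$. That term consists of the indices $B_{k,t}$ of file $d_k$ on the cells with $\mathcal T_t=\mathcal A\setminus\{k\}$. Each user in $\mathcal A$ knows all terms but its own. Every user thus obtains all of its indices, and reconstructs its file with the cached branch. The XOR has rate
\[
\max_{k\in\mathcal A}\rho_{k,t}\,\pi_t(\mathcal A\setminus\{k\})\le\pi_t(\mathcal A)\max_k\frac{\rho_{k,t}}{q_{k,t}} .
\]
Summing over $\mathcal A$ and $t$ gives the last sum in \eqref{eq:tcR}. The distortion measures are bounded, so the error events have an arbitrarily small effect on the distortions. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{MN1} M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, 2014.
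\bibitem{MN2} M.~A. Maddah-Ali and U.~Niesen, ``Decentralized coded caching attains order-optimal memory-rate tradeoff,'' \emph{IEEE/ACM Trans. Netw.}, vol.~23, no.~4, 2015.
\bibitem{CFL} Z.~Chen, P.~Fan, and K.~B. Letaief, ``Fundamental limits of caching: Improved bounds for users with small buffers,'' \emph{IET Commun.}, vol.~10, 2016.
\bibitem{YMA} Q.~Yu, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``Characterizing the rate-memory tradeoff in cache networks within a factor of 2,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~1, 2019; arXiv:1702.04563.
\bibitem{WLTL} S.~Wang, W.~Li, X.~Tian, and H.~Liu, ``Coded caching with heterogenous cache sizes,'' arXiv:1504.01123, 2015.
\bibitem{YG} Q.~Yang and D.~G\"und\"uz, ``Coded caching and content delivery with heterogeneous distortion requirements,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~6, 2018; arXiv:1608.05660.
\bibitem{Cao} D.~Cao, D.~Zhang, P.~Chen, N.~Liu, W.~Kang, and D.~G\"und\"uz, ``Coded caching with heterogeneous cache sizes and link qualities: The two-user case,'' arXiv:1802.02706, 2018.
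\bibitem{IZY} A.~M. Ibrahim, A.~A. Zewail, and A.~Yener, ``On coded caching with heterogeneous distortion requirements,'' arXiv:1802.10073, 2018.
\bibitem{HTLE} P.~Hassanzadeh, A.~M. Tulino, J.~Llorca, and E.~Erkip, ``Rate-distortion-memory trade-offs in heterogeneous caching networks,'' arXiv:1905.09446, 2019.
\bibitem{Timo} R.~Timo, S.~Saeedi Bidokhti, M.~Wigger, and B.~C. Geiger, ``A rate-distortion approach to caching,'' arXiv:1610.07304, 2016.
\bibitem{LWG} S.~H. Lim, C.-Y. Wang, and M.~Gastpar, ``Information theoretic caching: The multi-user case,'' arXiv:1604.02333, 2016.
\bibitem{YB} M.~Ye and A.~Barg, ``Explicit constructions of high-rate MDS array codes with optimal repair bandwidth,'' arXiv:1604.00454, 2016.
\bibitem{CLTW} M.~Cheng, J.~Li, X.~Tang, and R.~Wei, ``Linear coded caching scheme for centralized networks,'' arXiv:1810.06017, 2018.
\bibitem{EE} F.~Engelmann and P.~Elia, ``A content-delivery protocol, exploiting the privacy benefits of coded caching,'' in \emph{Proc. WiOpt}, 2017.
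\bibitem{WC} K.~Wan and G.~Caire, ``On coded caching with private demands,'' arXiv:1908.10821, 2019.
\bibitem{GR} H.~Ghasemi and A.~Ramamoorthy, ``Improved lower bounds for coded caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, 2017.
\bibitem{ZY} Z.~Zhang and R.~W. Yeung, ``On characterization of entropy function via information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~4, 1998.
\bibitem{MWZ} E.~Martinian, G.~W. Wornell, and R.~Zamir, ``Source coding with distortion side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~10, 2008.
\bibitem{WSJTC} K.~Wan, H.~Sun, M.~Ji, D.~Tuninetti, and G.~Caire, ``On the optimal load-memory tradeoff of cache-aided scalar linear function retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~6, 2021.
\bibitem{GW} R.~M. Gray and A.~D. Wyner, ``Source coding for a simple network,'' \emph{Bell Syst. Tech. J.}, vol.~53, no.~9, 1974.
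\bibitem{EGK} A.~El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.
\end{thebibliography}

\end{document}
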